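\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}

\title{How many samples are needed to match the best linear estimator for every prior?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian linear inverse problem with $M$-dimensional data, about $M/\varepsilon$ samples suffice to come within a factor $1+\varepsilon$ of the error of the best linear estimator, whatever the forward operator. We determine how many samples are needed when the prior is only assumed to be square integrable. For a known forward operator and Gaussian noise, the answer is $(\kappa+O(1))/\varepsilon+O(N)$. Here, $N$ is the dimension of the parameter, $\kappa=\|B\|_2^2\|B^\dagger\|_F^2$ is a condition number of the whitened forward operator $B$, and errors are measured relative to the optimal linear error or to $\|B\|_2^{-2}$, whichever is larger. The upper bound is attained by a closed-form nonlinear estimator, and the lower bound applies to all learning rules. Thus, for denoising, the Gaussian answer remains true for every prior, whereas for a noninjective operator no finite number of samples suffices. We also prove tail bounds that hold for all forward operators and noise distributions and do not depend on the discretization.
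\end{abstract}

\noindent 2020 Mathematics Subject Classification.\quad 62J05, 62C20, 62C12, 65J22

\section{Introduction}
Consider a random parameter $X\in\R^N$ that is observed through
\[
Y=AX+Z\in\R^M,
\]
where $A\neq0$, and $X$ and $Z$ are independent, centered and square integrable, with covariance matrices $C_{XX}$ and $C_{ZZ}$. We assume that $C_{ZZ}$ is invertible. The quality of an estimator $f\colon\R^M\to\R^N$ is measured by $\MSE(f):=\E\|f(Y)-X\|^2$. Among linear maps, this error is minimized by the linear minimum mean squared error (LMMSE) estimator. The minimum is $\tr C_{EE}$, where
\[
C_{EE}:=C_{XX}-C_{XX}A^\top(AC_{XX}A^\top+C_{ZZ})^{-1}AC_{XX}.
\]

Holler \cite{holler} asked how many independent samples of $(X,Y)$ it takes to reach the error $(1+\varepsilon)\tr C_{EE}$. For Gaussian $X$ and $Z$, least squares does so in expectation with exactly
\begin{equation}\label{eq:gauss}
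\lceil M/\varepsilon\rceil+M+1
\end{equation}
samples, a number in which $A$ does not appear. His bounds for other models involve sub-Gaussian constants of the whitened data and of the conditional error, as well as a uniform bound on the distance between the LMMSE estimator and the conditional mean. For a prior such as a class of images, none of these quantities is known. In this work, we remove all assumptions on the prior.

A \emph{prior} is any centered, square integrable distribution on $\R^N$. A \emph{learning rule} is a measurable, possibly randomized, map from $n$ independent samples $\{(X_i,Y_i)\}_{i=1}^n$ to an estimator $\hat f$. It may use $A$ and the distribution of the noise, and $\hat f$ may be nonlinear. The error $\MSE(\hat f)$ is evaluated on a fresh pair $(X,Y)$ and is a function of the samples. Let $\sigma_1\ge\dots\ge\sigma_N\ge0$ be the singular values of $B:=C_{ZZ}^{-1/2}A$, and let $\omega_j:=\sigma_j^{-2}$. Thus, $\omega_1$ is the noise variance in the best determined component of $X$. Our requirement is
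\begin{equation}\label{eq:req}
\MSE(\hat f)\le\tr C_{EE}+\varepsilon\max\{\tr C_{EE},\omega_1\}.
\end{equation}
This is the requirement of \cite{holler} whenever $\tr C_{EE}\ge\omega_1$.

\begin{question}[Expected mean squared error]\label{q1}
What is the least number $n_0(\varepsilon)$ of samples with which a single learning rule satisfies \eqref{eq:req} in expectation for every prior?
\end{question}

\begin{question}[Tail bounds for the mean squared error]\label{q2}
What is the least number $n_1(\varepsilon,\delta)$ of samples with which a single learning rule satisfies \eqref{eq:req} with probability at least $1-\delta$ for every prior?
\end{question}

The setting differs from that of \cite{holler} by the floor $\omega_1$, by the admission of nonlinear estimators, and by the knowledge of the measurement process. Proposition~\ref{prop:necessary} shows that, for arbitrary priors, none of these changes can simply be dropped.

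\subsection{Gaussian noise}
For Gaussian noise, both answers are governed by
\[
\kappa:=\frac{\omega_1+\dots+\omega_N}{\omega_1}\in[N,\infty].
\]
For injective $A$, this is $\|B\|_2^2\|B^\dagger\|_F^2$, the square of Demmel's condition number \cite{demmel} of the pseudoinverse $B^\dagger$. Our main result, Theorem~\ref{thm:answer1}, states that
\begin{equation}\label{eq:answer1}
\frac{\kappa-1}{\varepsilon}-1\;\le\;n_0(\varepsilon)\;\le\;\frac{\kappa+c}{\varepsilon}+cN
\end{equation}
for every forward operator, where $c$ is an absolute constant.

For denoising with white noise, $\kappa=M$. Hence, for large $M$ and small $\varepsilon$, the number in \eqref{eq:gauss} is the correct answer for the class of all priors, including its leading constant. For other operators, however, the answer grows with the squared condition number, and it is infinite if $A$ has a kernel. That \eqref{eq:gauss} does not involve $A$ is therefore a consequence of the assumptions on the prior.

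Behind \eqref{eq:answer1} is a bound for each individual prior. Let $d\le N$ be the number of degrees of freedom of the signal; see \eqref{eq:dof}. Up to remainder terms, our estimator exceeds the optimal linear error by at most the fraction $d/n$ of the error of unregularized inversion (Theorem~\ref{thm:upper}). No rule can improve on this fraction (Theorem~\ref{thm:lower}).

For Question~\ref{q2}, we show in Proposition~\ref{prop:answer2} that $n_1(\varepsilon,\delta)$ has the order
\[
\kappa\ln(1/\delta)/\varepsilon .
\]
Our bounds match up to a constant if $\kappa\ge(\sigma_1/\sigma_N)^2\ln(\kappa/\varepsilon)$, as is the case for denoising in high dimension. In general, they leave a gap of at most a factor $\ln(\kappa/\varepsilon)$. Note that $\ln(1/\delta)$ now multiplies the dimension, while for Gaussian priors it is added to it \cite{holler}.

\subsection{General noise and ill-posed problems}
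For an ill-posed problem, $\kappa$ diverges as the discretization is refined. In this case, a classical regularization method takes the place of unregularized inversion. Suppose that some method is known to have an error of at most $\rho$. Theorem~\ref{thm:tail} then provides a rule with
\[
\MSE(\hat f)\le\tr C_{EE}+c\,\rho^2(d+1)\ln(2/\delta)/n
\]
with probability at least $1-\delta$. The forward operator, the noise and the prior are arbitrary, and $M$ and $N$ do not enter. For Gaussian noise and classical source conditions, the resulting rate is optimal up to a logarithm at small noise levels; see Remark~\ref{rem:illposed}.

\subsection{Related work}
Alberti et al.\ \cite{alberti} study the learning of the LMMSE estimator for a known forward operator. They obtain excess errors of order $n^{-1/2}$ under boundedness or sub-Gaussian type conditions. See \cite{ratti} for a survey and \cite{buskulic} for random forward operators. For well-specified scalar regression, least squares is exactly minimax, in expectation \cite{mourtada} and for quantiles \cite{elhanchi}.

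The closest result for arbitrary priors that we know of comes from the estimator of Efron and Morris \cite{efron}. For Gaussian noise, its risk formula and Jensen's inequality bound the expected excess error by $2(N+1)(\omega_1+\dots+\omega_N)/n$; see \cite{matsuda} for oracle inequalities of this type. This gives $n_0(\varepsilon)=O(N\kappa/\varepsilon)$ for $\varepsilon\le1$, which exceeds \eqref{eq:answer1} by a factor of order $N$. For regression with bounded responses and arbitrary covariates, Forster and Warmuth \cite{forster} obtain an expected excess error of order $M/n$ by damping predictions at points of high leverage. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{mvz} extend this result, show that the predictor can fail with constant probability, and construct an estimator with nearly optimal tails. All of these bounds contain the ambient dimension where ours contain $d$. It is the passage to $d$ that yields the correct relative error.

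We borrow several ideas. The damping by leverage is from \cite{efron,forster}; here, the leverage belongs to the unobserved parameter and has to be estimated from noisy data. Exchangeability and operator convexity are combined as in \cite{rosasco}. In Section~\ref{sec:tail}, we use the shifted losses of \cite{hoeven}, linearly weighted averages as in \cite{lacoste}, and $Q$-aggregation \cite{lecue}.

\subsection{Outline}
Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:estimator} defines the estimator that attains \eqref{eq:answer1}. Question~\ref{q1} is answered in Section~\ref{sec:expected}. Section~\ref{sec:tail} treats Question~\ref{q2} and ill-posed problems.

\section{Preliminaries}\label{sec:prelim}
The letter $c$ stands for positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the Loewner order, and $e_j$ for the standard basis vectors. Besides Bernstein's inequality, we use the following facts.
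\begin{enumerate}[label=(F\arabic*)]
\item\label{f:poly} For polynomials of degree at most two in a Gaussian vector, the $L^p$ norms with $1\le p\le6$ are equivalent up to absolute constants \cite[Chapter~5]{janson}.
\item\label{f:conc} If $V$ is a $\sqrt\lambda$-Lipschitz function of a standard Gaussian vector, then $\Prob(V>\E V+r)\le\exp(-r^2/(2\lambda))$ for $r\ge0$ \cite[Theorem~5.6]{blm}.
\item\label{f:ds} If $\eta_1,\dots,\eta_\ell$ are martingale differences with conditional variances $v_1,\dots,v_\ell$, then $\Prob(\sum_t\eta_t\ge a\sum_tv_t+b)\le1/(1+ab)$ for all $a,b>0$ \cite{dubins}.
\end{enumerate}

\subsection{The degrees of freedom}
For a positive semidefinite matrix $C$, let $L(C):=C(I+C)^{-1}=I-(I+C)^{-1}$. Since matrix inversion is operator convex, every integrable random matrix $\hat C\succeq0$ satisfies
\begin{equation}\label{eq:jensen}
\E L(\hat C)\preceq L(\E\hat C).
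\end{equation}
The number of degrees of freedom of the signal \cite{rodgers} is
\begin{equation}\label{eq:dof}
d:=\tr L(BC_{XX}B^\top).
\end{equation}

\subsection{The reduced model}\label{subsec:reduced}
Let the noise be Gaussian and let $A$ be injective. Define $\Omega:=(B^\top B)^{-1}$. After an orthogonal change of basis, $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_N)$. Unregularized inversion is given by the Gauss--Markov estimator $f_{\mathrm{GM}}(y):=\Omega A^\top C_{ZZ}^{-1}y$. Its error $f_{\mathrm{GM}}(Y)-X$ is centered Gaussian with covariance matrix $\Omega$, so that $\MSE(f_{\mathrm{GM}})=\tr\Omega=\kappa\omega_1$.

The component of $C_{ZZ}^{-1/2}Y$ orthogonal to the range of $B$ is independent of $(X,f_{\mathrm{GM}}(Y))$ and has a known distribution. We therefore lose nothing by replacing $(X,Y)$ with $(\Omega^{-1/2}X,\Omega^{-1/2}f_{\mathrm{GM}}(Y))$. This leads to the \emph{reduced model}
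\[
Y=X+Z,\qquad Z\sim\mathcal N(0,I_N),
\]
in which errors are measured in the norm $\|\cdot\|_\Omega$ of the inner product $\langle v,w\rangle_\Omega:=v^\top\Omega w$. If $C$ is the covariance matrix of the reduced parameter, then the LMMSE estimator is $y\mapsto L(C)y$, and
\begin{equation}\label{eq:reduced}
\tr C_{EE}=\tr(\Omega L(C)),\qquad d=\tr L(C),\qquad\omega_1d\le\tr C_{EE}.
\end{equation}
In particular, $d$ is the optimal linear error of the reduced model in the unweighted norm, and the floor in \eqref{eq:req} is inactive as soon as $d\ge1$.

\subsection{The role of the assumptions}
\begin{prop}[Obstructions]\label{prop:necessary}
Let $M=N=1$ and let $n$ be arbitrary. Unless stated otherwise, let $A=1$ and let $Z$ be standard normal.
\begin{enumerate}[label=\roman*)]
\item No rule satisfies $\E\MSE(\hat f)\le(1+\varepsilon)\tr C_{EE}$ for all priors.
\item For $\varepsilon<1/2$, no rule with linear $\hat f$ satisfies \eqref{eq:req} in expectation for all priors.
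\item If $A\in\{-1,1\}$ is unknown, or if the distribution of the noise is unknown and arbitrary, then $\E\MSE(\hat f)$ is unbounded over the models with $\tr C_{EE}\le1$, for every rule.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\gamma,\gamma'$ be standard normal, and let $s$ take the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$, all independently. With probability $2^{-n}$, we have $s=0$ in every sample. All models below satisfy $\tr C_{EE}\le1$, and we let $\Lambda\to\infty$.

For i), the prior $X=0$ forces $\hat f=0$ almost everywhere when all $X_i$ vanish. The prior $X=\Lambda s$ then gives $\E\MSE(\hat f)\ge2^{-n-1}\Lambda^2$.

For ii), write $\hat f(y)=\hat wy$. Under the prior $X=\gamma$, we must have $a:=\E(1-\hat w)^2>0$, because $\hat w=1$ has error $1>\frac12+\varepsilon$. The prior $X=\gamma+\Lambda s$ then gives $\E\MSE(\hat f)\ge2^{-n-1}a\Lambda^2$.

For iii), compare $(A,X)=(1,\Lambda s)$ with $(-1,-\Lambda s)$, or $(X,Z)=(\gamma+\Lambda s,\gamma')$ with $(\gamma,\gamma'+\Lambda s)$. In each pair, the data $Y$ coincide, and the parameters coincide if $s=0$ and differ by at least $\Lambda$ otherwise. Hence, the two expected errors add up to at least $2^{-n-2}\Lambda^2$.
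\end{proof}

\section{The guarded estimator}\label{sec:estimator}
We work in the reduced model. From now on, $m:=n+1$. For $m\ge2N$, we define the \emph{guarded estimator} by
\begin{equation}\label{eq:estimator}
f_G(y):=y-g(y)\,Gy,\qquad g(y):=\frac{m}{m-\tr G+y^\top Gy},\qquad G:=\Big(I+\frac1m\sum_{i=1}^nX_iX_i^\top\Big)^{-1}.
\end{equation}
We can also write $f_G(y)=g(y)(I-G)y+(1-g(y))y$. The map $y\mapsto(I-G)y$ is the LMMSE estimator for the empirical covariance matrix, and $y\mapsto y$ is unregularized inversion. Given $X=x$, the quantity $Y^\top GY-\tr G$ is an unbiased estimate of $x^\top Gx$, which measures how poorly $x$ is represented by the samples. Thus, the estimator returns to unregularized inversion when it meets an unfamiliar parameter.

The following lemma bounds its error at a fixed parameter of any size.

\begin{lem}[Pointwise error]\label{lem:pointwise}
Let $m\ge2N$, let $0\preceq G\preceq I$, and let $x\in\R^N$. Define $h:=x^\top Gx/(m+x^\top Gx)$ and $b:=(1-h)Gx$. Then
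\begin{multline*}
\E\|f_G(x+Z)-x\|_\Omega^2\le\Big(1+\frac cm\Big)\|b\|_\Omega^2+(1-h)\tr\big(\Omega(I-G)^2\big)+h\tr\Omega\\
+\frac4m\tr\big(\Omega(I-G)\big)+c\Big(\frac hm+\frac N{m^2}\Big)\tr\Omega .
\end{multline*}
\end{lem}
\begin{proof}
Let $y:=x+Z$ and
\[
P:=(1-h)G,\qquad p:=b+PZ,\qquad r:=Z-p,\qquad\theta:=\frac{2b^\top Z+Z^\top PZ-\tr P}{m}.
\]
Since $1-h=m/(m+x^\top Gx)$, we have $g(y)=(1-h)/(1+\theta)$. Hence, $f_G(y)-x=r+\theta p/(1+\theta)$, and
\begin{equation}\label{eq:expand}
\|f_G(y)-x\|_\Omega^2=\|r\|_\Omega^2+2\theta\langle r,p\rangle_\Omega+\theta^2\bigg(\frac{\|p\|_\Omega^2}{(1+\theta)^2}-\frac{2\langle r,p\rangle_\Omega}{1+\theta}\bigg).
\end{equation}
The expected value of the first summand is $\|b\|_\Omega^2+\tr(\Omega(I-P)^2)$.

We next consider the third summand. From $G^2\preceq G$, we obtain
\begin{equation}\label{eq:bnorm}
\|b\|^2\le mh(1-h),\qquad\E\theta^2=\frac{4\|b\|^2+2\tr(P^2)}{m^2}\le\frac{4h}m+\frac{2N}{m^2}\le\frac5m .
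\end{equation}
Moreover, $\tr G\le m/2$ and $x^\top Gx\le2y^\top Gy+2\|Z\|^2$, so that
\[
0<\frac1{1+\theta}=\frac{m+x^\top Gx}{m-\tr G+y^\top Gy}\le2+\frac{4\|Z\|^2}{m}.
\]
The third summand is therefore at most $c\,\theta^2(2+4\|Z\|^2/m)^2(\|r\|_\Omega^2+\|p\|_\Omega^2)$. By H\"older's inequality with exponents $(3,3,3)$ and \ref{f:poly}, its expected value is at most
\begin{equation}\label{eq:third}
c\,\E\theta^2\,\big(\|b\|_\Omega^2+\tr\Omega\big)\le\frac cm\|b\|_\Omega^2+c\Big(\frac hm+\frac N{m^2}\Big)\tr\Omega .
\end{equation}

For the second summand, we note that $\langle r,p\rangle_\Omega=-\|b\|_\Omega^2+Z^\top(I-2P)\Omega b+Z^\top(I-P)\Omega PZ$. Consequently,
\begin{equation}\label{eq:second}
\begin{split}
2\,\E\big[\theta\langle r,p\rangle_\Omega\big]&=\frac4m\Big(\|b\|_\Omega^2-2\langle Pb,b\rangle_\Omega+\tr\big(\Omega P^2(I-P)\big)\Big)\\
&\le\frac{20}m\|b\|_\Omega^2+\frac1m\|Pb\|_\Omega^2+\frac4m\tr\big(\Omega(I-P)\big)\\
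&\le\frac{20}m\|b\|_\Omega^2+h(1-h)\tr(\Omega G^2)+\frac4m\tr\big(\Omega(I-G)\big)+\frac{4h}m\tr\Omega .
\end{split}
\end{equation}
The identity is the covariance formula for linear and quadratic forms of $Z$. The first inequality uses $8st\le s^2+16t^2$ and $0\preceq P\preceq I$. The second inequality uses $\|Pb\|_\Omega^2\le\tr(\Omega G^2)\|b\|^2$, the bound \eqref{eq:bnorm}, and $I-P\preceq I-G+hI$.

The term $h(1-h)\tr(\Omega G^2)$ in \eqref{eq:second} combines with the first summand of \eqref{eq:expand} through the identity
\[
(I-P)^2+h(1-h)G^2=(1-h)(I-G)^2+hI .
\]
Adding \eqref{eq:third} proves the claim.
\end{proof}

\section{Expected mean squared error}\label{sec:expected}
Throughout this section, the noise is Gaussian.

\subsection{The upper bound}
\begin{thm}[Expected error of the guarded estimator]\label{thm:upper}
Let $A$ be injective and $m=n+1\ge2N$. For every prior, the guarded estimator satisfies
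\[
\E\MSE(f_G)\le\Big(1+\frac cm\Big)\tr C_{EE}+\Big(\frac dm+\frac{cN}{m^2}\Big)\tr\Omega .
\]
\end{thm}
\begin{proof}
We work in the reduced model and denote the fresh parameter by $X_m$. Let
\[
\hat C:=\frac1m\sum_{i=1}^mX_iX_i^\top,\qquad\hat L:=L(\hat C),\qquad\hat G:=I-\hat L,\qquad G_i:=\Big(I+\hat C-\frac1mX_iX_i^\top\Big)^{-1}.
\]
Let $h_i$ and $b_i$ be the quantities of Lemma~\ref{lem:pointwise} for $(G,x)=(G_i,X_i)$, and let $\mathcal R_i$ be the corresponding left-hand side. Since $G_m=G$ and the $X_i$ are exchangeable, $\E\MSE(f_G)=\E[\frac1m\sum_i\mathcal R_i]$.

The Sherman--Morrison formula gives
\[
b_i=\hat GX_i,\qquad h_i=\frac1mX_i^\top\hat GX_i,\qquad I-G_i=\hat L-\frac{b_ib_i^\top}{m(1-h_i)}\preceq\hat L .
\]
It follows that
\begin{equation}\label{eq:sums}
\sum_{i=1}^mh_i=\tr\hat L\le N\qquad\text{and}\qquad\frac1m\sum_{i=1}^mb_ib_i^\top=\hat L\hat G .
\end{equation}
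Expanding the square and using $\|b_i\|^2\le m(1-h_i)$, we also find that
\begin{equation}\label{eq:square}
(1-h_i)\tr\big(\Omega(I-G_i)^2\big)\le\tr(\Omega\hat L^2)-\frac2m\,b_i^\top\hat L\Omega b_i+\frac1m\|b_i\|_\Omega^2 .
\end{equation}
The middle term in \eqref{eq:square} can have either sign. By \eqref{eq:sums}, however, its average over $i$ equals $-\frac2m\tr(\Omega\hat L\hat G\hat L)\le0$. Averaging Lemma~\ref{lem:pointwise} over $i$ therefore yields
\begin{align*}
\frac1m\sum_{i=1}^m\mathcal R_i&\le\Big(1+\frac cm\Big)\tr(\Omega\hat L\hat G)+\tr(\Omega\hat L^2)+\frac4m\tr(\Omega\hat L)+\Big(\frac{\tr\hat L}m+\frac{cN}{m^2}\Big)\tr\Omega\\
&\le\Big(1+\frac cm\Big)\tr(\Omega\hat L)+\Big(\frac{\tr\hat L}m+\frac{cN}{m^2}\Big)\tr\Omega .
\end{align*}
The second inequality holds because $\hat L\hat G+\hat L^2=\hat L$. To finish, we take expected values and apply \eqref{eq:jensen} and \eqref{eq:reduced}.
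\end{proof}

\subsection{Lower bounds}
The priors in the next theorem lie close to a $k$-dimensional subspace, and their magnitudes are spread over many scales. If the fresh parameter is among the $k$ largest of the $m$ parameters, then the samples do not determine the subspace precisely enough to be of use.

\begin{thm}[Lower bound for all learning rules]\label{thm:lower}
Let $A$ be injective, let $1\le k\le\min\{N-1,m\}$, and let $\eta>0$. For every learning rule, there is a sub-Gaussian prior with a smooth density such that $d\le k+\eta$, $\tr C_{EE}\le\sum_{j\le k}\omega_j+\eta$, and
\[
\E\MSE(\hat f)\ge\sum_{j\le k}\omega_j+\frac km\sum_{j>k}\omega_j-\eta .
\]
\end{thm}
\begin{proof}
We work in the reduced model. Let $\alpha\in(0,1)$, $\Lambda>1$ and $V\in\R^{(N-k)\times k}$. Consider the prior
\[
X=(x,\;Vx+\alpha\xi),\qquad x:=\Lambda^U\gamma ,
\]
where $U$ is uniform on $[1,2]$, $\gamma\sim\mathcal N(0,I_k)$ and $\xi\sim\mathcal N(0,I_{N-k})$ are independent. We write $x_i,U_i,\gamma_i$ for the corresponding variables in the $i$th sample. We call $V$ small if $\|V\|_F^2\le\alpha$.

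\emph{The optimal linear error.} Let $y'$ consist of the first $k$ entries of $y$. For small $V$, the linear estimator $y\mapsto(y',Vy')$ shows that
\begin{equation}\label{eq:low1}
\tr C_{EE}\le\sum_{j\le k}\omega_j+\omega_N(\alpha+N\alpha^2)\qquad\text{and}\qquad d\le k+\alpha+N\alpha^2 .
\end{equation}

\emph{The first $k$ coordinates.} Fix a small $V$. Given $U$, $\xi$ and $Y$, the vector $x$ is Gaussian with covariance matrix $((1+\Lambda^{-2U})I+V^\top V)^{-1}$. Hence, every estimator satisfies
\begin{equation}\label{eq:low2}
\E\big(\hat f_j(Y)-e_j^\top X\big)^2\ge(1+\Lambda^{-2}+\alpha)^{-1}\qquad\text{for }j\le k .
\end{equation}

\emph{The remaining coordinates.} Now let the entries of $V$ be independent $\mathcal N(0,\alpha^2)$ variables. Given the samples, the rows of $V$ are independent Gaussian vectors with covariance matrix $\alpha^2(I+\sum_ix_ix_i^\top)^{-1}$. Given in addition $x$ and $Y$, each coordinate $e_j^\top X$ with $j>k$ is therefore Gaussian with variance
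\[
\beta^2=\frac{\alpha^2(1+q)}{1+\alpha^2(1+q)},\qquad q:=x^\top\Big(I+\sum_{i=1}^nx_ix_i^\top\Big)^{-1}x .
\]
With probability $k/m$, fewer than $k$ of the $U_i$ exceed $U$. On this event, choose a unit vector $w\in\R^k$, not depending on $\gamma$, that is orthogonal to all $\gamma_i$ with $U_i>U$. The Cauchy--Schwarz inequality gives
\[
q\ge\frac{\Lambda^{2U}(w^\top\gamma)^2}{1+\sum_{i:U_i\le U}\Lambda^{2U_i}(w^\top\gamma_i)^2}.
\]
As $\Lambda\to\infty$, the right-hand side tends to infinity almost surely on this event, so that $\beta\to1$.

Let $\phi(t):=\min\{t^2,T\}$ for some $T>0$, and let $\zeta$ be an independent standard normal variable. The expected value of $\phi$ at a shifted centered Gaussian variable is smallest for the shift zero. Hence,
\[
\E\,\phi\big(\hat f_j(Y)-e_j^\top X\big)\ge\E\,\phi(\beta\zeta)\ge\frac km\,\E\,\phi(\zeta)-o(1)\qquad\text{as }\Lambda\to\infty .
\]
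By Markov's inequality, $V$ is small with probability at least $1-N^2\alpha$. Since $\phi\le T$, there is a small matrix $V$ for which
\begin{equation}\label{eq:low3}
\sum_{j>k}\omega_j\,\E\big(\hat f_j(Y)-e_j^\top X\big)^2\ge\Big(\frac km\,\E\,\phi(\zeta)-TN^2\alpha-o(1)\Big)\sum_{j>k}\omega_j .
\end{equation}
The claim follows from \eqref{eq:low1}--\eqref{eq:low3} by choosing first $T$ large, then $\alpha$ small, and then $\Lambda$ large.
\end{proof}

A similar bound holds for bounded priors and arbitrary $A$. We use the right singular vectors of $B$ as coordinates. For $t_1\ge\dots\ge t_N>0$, define the source sets
\[
\K:=\Big\{x:\sum_{j=1}^Nx_j^2/t_j^2\le1\Big\},\qquad\K_k:=\{x\in\K:x_1=\dots=x_k=0\}.
\]
Let $R(\K):=\inf_f\sup_{x\in\K}\E\|f(Ax+Z)-x\|^2$ be the best worst-case error that is possible without samples, and define $R(\K_k)$ in the same way.

\begin{prop}[Lower bound under a source condition]\label{prop:source}
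Let $1\le k\le\min\{N-1,m\}$ and $\sigma_k>0$. For every learning rule, there is a prior supported in $\K$ such that
\[
d\le k,\qquad\tr C_{EE}\le2\sum_{j\le k}\omega_j,\qquad\E\MSE(\hat f)\ge\frac{k}{6m}R(\K_k).
\]
\end{prop}
\begin{proof}
For $v_1,\dots,v_k\in\K_k$, let $X$ take each of the values $\pm(t_je_j+v_j)/\sqrt2\in\K$ with probability $1/(2m)$, and let $X=0$ otherwise. The rank of $C_{XX}$ is $k$, so that $d\le k$. For $j\le k$, the data provide unbiased linear estimates $\hat x_j$ of $e_j^\top X$ whose errors are independent and have variances $\omega_j$. The linear estimator $\sum_{j\le k}\hat x_j(e_j+v_j/t_j)$ is unbiased on the support of $X$. Since $\|v_j\|\le t_j$, its error is at most $2\sum_{j\le k}\omega_j$.

By the minimax theorem for Gaussian models with a compact parameter set \cite[Chapter~4]{johnstone}, some distribution on $\K_k$ has Bayes risk $R(\K_k)$. Draw the $v_j$ independently from it. For each $j$, the probability that the fresh parameter is $\pm(t_je_j+v_j)/\sqrt2$, while none of the sampled parameters is, equals $m^{-1}(1-1/m)^n\ge1/(3m)$. On this event, the samples are independent of $v_j$. Given $j$ and the sign, $Y$ is equivalent to $Av_j+\sqrt2Z$, which can be simulated from $Av_j+Z$. Hence, the conditional error is at least $R(\K_k)/2$. Summing over $j$ proves the last inequality on average over $v_1,\dots,v_k$, and thus for one choice of these vectors.
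\end{proof}

\subsection{The number of samples}
\begin{thm}[Answer to Question~\ref{q1}]\label{thm:answer1}
Let the noise be Gaussian and let $\varepsilon>0$. If $A$ is not injective, then $n_0(\varepsilon)=\infty$. If $A$ is injective, then
\[
\frac{\kappa-1}{\varepsilon}-1\le n_0(\varepsilon)\le\frac{\kappa+c}{\varepsilon}+cN ,
\]
and the upper bound is attained by the guarded estimator.
\end{thm}
\begin{proof}
If $A$ is not injective, we apply Proposition~\ref{prop:source} with $k=1$ and $t_1=\dots=t_N=\Lambda$. The points $\pm\Lambda e_N\in\K_1$ produce the same data, so that $R(\K_1)\ge\Lambda^2$. Since $\tr C_{EE}\le2\omega_1$ and $\Lambda$ is arbitrary, no $n$ suffices.

Let $A$ be injective. The lower bound is trivial for $N=1$. For $N\ge2$, Theorem~\ref{thm:lower} with $k=1$ and $\eta\to0$ shows that \eqref{eq:req} can hold in expectation for all priors only if $(\kappa-1)\omega_1/m\le\varepsilon\omega_1$.

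For the upper bound, \eqref{eq:reduced} gives $d\tr\Omega\le\kappa\tr C_{EE}$. Let $c\ge2$ be the constant of Theorem~\ref{thm:upper}. For $m>cN$, we obtain
\[
\frac{\E\MSE(f_G)-\tr C_{EE}}{\max\{\tr C_{EE},\omega_1\}}\le\frac{\kappa+c}m\Big(1+\frac{cN}m\Big)\le\frac{\kappa+c}{m-cN}.
\]
The right-hand side is at most $\varepsilon$ once $m\ge(\kappa+c)/\varepsilon+cN$.
\end{proof}

\section{Tail bounds for the mean squared error}\label{sec:tail}
A nonlinear estimator can have a smaller error than the LMMSE estimator. Its excess error may thus be negative, and Theorem~\ref{thm:upper} cannot be turned into a tail bound by Markov's inequality. We need a second construction. Unless stated otherwise, $A$ is arbitrary in this section, and the noise has any known centered distribution with invertible covariance matrix. After whitening, we may assume that $C_{ZZ}=I$ and $A=B$.

\subsection{Projected estimators}
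We fix a reference estimator $f_0$ and a radius $\rho>0$ such that
\begin{equation}\label{eq:tau}
\tau^2:=\E\big(\|f_0(Y)-X\|-\rho\big)_+^2<\infty .
\end{equation}
Let $\Pi_y$ be the projection onto the closed ball of radius $\rho$ around $f_0(y)$. An estimator is \emph{admissible} if its value at each $y$ lies in this ball. For functions $\varphi,\psi$ of $(x,y)$ with values in $\R^N$, we define
\[
\langle\varphi,\psi\rangle_x:=\E_Z\big[\varphi(x,Bx+Z)^\top\psi(x,Bx+Z)\big],\qquad\langle\varphi,\psi\rangle_\circ:=\E\langle\varphi,\psi\rangle_X ,
\]
with associated seminorms $\|\cdot\|_x$ and $\|\cdot\|_\circ$. A learning rule can evaluate $\langle\cdot,\cdot\rangle_{X_i}$, because it knows the distribution of the noise. We write $u$ for the LMMSE estimator, and define $\bar u(y):=\Pi_yu(y)$ and $\bar x(x,y):=\Pi_yx$. Then $\|\bar x-x\|_\circ=\tau$. We first bound the excess error with respect to the target $\bar x$,
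\[
\mathcal E(f):=\|f-\bar x\|_\circ^2-\|u-\bar x\|_\circ^2 .
\]

Given $\ell$ samples, we identify matrices with linear estimators, set $W_0:=0$, and compute, for $t=1,\dots,\ell$,
\begin{equation}\label{eq:online}
f_t(y):=\Pi_y(W_{t-1}y),\qquad q_t:=f_t+32(\bar x-f_t),\qquad W_t:=\operatorname*{arg\,min}_{W\in\R^{N\times M}}\sum_{s=1}^ts\,\|W-q_s\|_{X_s}^2 .
\end{equation}
The output is the admissible estimator $F:=S^{-1}\sum_{t=1}^\ell tf_t$, where $S:=\ell(\ell+1)/2$. Note that $f_t$ depends only on $X_1,\dots,X_{t-1}$.

\begin{lem}[Constant probability of success]\label{lem:base}
The bound $\mathcal E(F)\le c\rho^2(d+1)/\ell$ holds in expectation, and it holds with probability at least $5/8$.
\end{lem}
\begin{proof}
The proof has three steps.

\emph{Leverages.} Let $a_t:=BX_t$, $Q_t:=a_ta_t^\top+I$, $H_t:=\sum_{s\le t}sQ_s$, and
\[
h_t:=t\,\|H_t^{-1/2}Q_tH_t^{-1/2}\|_2\in[0,1].
\]
Let $J:=\{s\in\mathbb N:t/2\le s\le t\}$ and $\hat C_J:=|J|^{-1}\sum_{s\in J}a_sa_s^\top$. Since $|J|\ge t/2$, we have $H_t\succeq(t^2/4)(I+\hat C_J)$. Hence,
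\begin{equation}\label{eq:leverage}
\E[th_t]\le4\,\E\big[a_t^\top(I+\hat C_J)^{-1}a_t\big]+4=4\,\E\tr L(\hat C_J)+4\le4(d+1).
\end{equation}
The identity holds by exchangeability, and the last inequality by \eqref{eq:jensen}.

\emph{A deterministic inequality.} Let $\Phi_t$ be the minimal value in \eqref{eq:online}, let $\Phi_0:=0$, and let $r:=W_{t-1}-q_t$. Substituting $W=W_{t-1}+D$, we obtain
\begin{align*}
\Phi_t-\Phi_{t-1}&=t\|r\|_{X_t}^2+\min_D\big(2t\langle r,D\rangle_{X_t}+\tr(DH_tD^\top)\big)\\
&\ge t(1-h_t)\|r\|_{X_t}^2\ge t(1-h_t)\|f_t-q_t\|_{X_t}^2 .
\end{align*}
The first inequality follows from the Cauchy--Schwarz inequality and $t\|D\|_{X_t}^2=t\tr(DQ_tD^\top)\le h_t\tr(DH_tD^\top)$. For the second, note that $f_t-q_t=32(f_t-\bar x)$, and that $(W_{t-1}y-f_t(y))^\top(f_t(y)-\bar x)\ge0$ because $\bar x$ lies in the ball onto which we project.

We sum over $t$, and use $\Phi_\ell\le\sum_tt\|u-q_t\|_{X_t}^2$ and $\|f_t-q_t\|_{X_t}\le64\rho$. Since
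\[
\|f_t-q_t\|_{X_t}^2-\|u-q_t\|_{X_t}^2=64\langle f_t-\bar x,f_t-u\rangle_{X_t}-\|f_t-u\|_{X_t}^2
\]
and $\|f_t-u\|_{X_t}^2\le2\|f_t-\bar u\|_{X_t}^2+2\|\bar u-u\|_{X_t}^2$, division by $32$ yields
\begin{equation}\label{eq:regret}
\sum_tt\xi_t\le128\rho^2\sum_tth_t+\frac1{16}\sum_tt\|\bar u-u\|_{X_t}^2 ,
\end{equation}
where $\xi_t:=2\langle f_t-\bar x,f_t-u\rangle_{X_t}-\frac1{16}\|f_t-\bar u\|_{X_t}^2$.

\emph{From the samples to the prior.} Let $\E_{t-1}$ denote the expectation given $X_1,\dots,X_{t-1}$. Define $\Gamma_t:=\|f_t-\bar u\|_\circ^2$ and $\Gamma:=\|\bar u-u\|_\circ^2$. Since $\bar u$ is the projection of $u$ and $f_t$ is admissible, $\|f_t-u\|_\circ^2\ge\Gamma_t+\Gamma$. Therefore,
\begin{equation}\label{eq:drift}
\mathcal E(f_t)=2\langle f_t-\bar x,f_t-u\rangle_\circ-\|f_t-u\|_\circ^2\le\E_{t-1}\xi_t-\tfrac{15}{16}\Gamma_t-\Gamma .
\end{equation}
By convexity, $S\,\mathcal E(F)\le\sum_tt\,\mathcal E(f_t)$. The bound in expectation now follows from \eqref{eq:leverage}--\eqref{eq:drift}.

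For the bound in probability, we apply Markov's inequality to both sums on the right-hand side of \eqref{eq:regret}. With probability at least $6/8$,
\begin{equation}\label{eq:markov}
\sum_tt\xi_t\le c\rho^2\ell(d+1)+\tfrac12S\Gamma .
\end{equation}
Moreover, $|\xi_t|\le5\rho(\|f_t-\bar u\|_{X_t}+\|\bar u-u\|_{X_t})$. Hence, the conditional variance of $t\xi_t$ is at most $50\ell\rho^2t(\Gamma_t+\Gamma)$. By \ref{f:ds} with $a=1/(100\ell\rho^2)$ and $b=700\ell\rho^2$, with probability at least $7/8$,
\begin{equation}\label{eq:martingale}
\sum_tt(\E_{t-1}\xi_t-\xi_t)\le\tfrac12\sum_tt\Gamma_t+\tfrac12S\Gamma+700\ell\rho^2 .
\end{equation}
The negative terms in \eqref{eq:drift} absorb all terms containing $\Gamma_t$ or $\Gamma$ in \eqref{eq:markov} and \eqref{eq:martingale}. Thus, $S\,\mathcal E(F)\le c\rho^2\ell(d+1)$ with probability at least $5/8$.
\end{proof}

The last sum in \eqref{eq:regret} can have arbitrarily heavy tails. It does no harm because its size is governed by $\Gamma$, which is also the amount that we gain by projecting.

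To raise the probability of success, we use $Q$-aggregation \cite{lecue}. We include the short proof for vector-valued functions.

\begin{lem}[Aggregation]\label{lem:aggregation}
Let $F_1,\dots,F_k$ be fixed admissible estimators, and let $F_\theta:=\sum_i\theta_iF_i$ for $\theta$ in the probability simplex. Let $\langle\cdot,\cdot\rangle_*$ be the average of $\langle\cdot,\cdot\rangle_{X_i}$ over $n'$ samples, and let $\hat\theta$ minimize
\[
\mathcal Q(\theta):=\|F_\theta-\bar x\|_*^2+\sum_i\theta_i\|F_i-\bar x\|_*^2 .
\]
Then $\mathcal E(F_{\hat\theta})\le\min_j\mathcal E(F_j)+c\rho^2\ln(2k^2/\delta)/n'$ with probability at least $1-\delta/2$.
\end{lem}
\begin{proof}
Let $j$ attain the minimum, and let $r:=F_j-\bar x$ and $\Delta_i:=F_i-F_j$. Define
\[
\chi_{il}(x):=\langle r,\Delta_i+\Delta_l\rangle_x+\langle\Delta_i,\Delta_l\rangle_x+\tfrac14\big(\|\Delta_i\|_x^2+\|\Delta_l\|_x^2\big),
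\]
and let $\bar\chi_{il}$ be the sample average of $\chi_{il}$. The first-order optimality condition for the quadratic function $\mathcal Q$ gives
\[
0\ge\mathcal Q(\hat\theta)-\mathcal Q(e_j)+\|F_{\hat\theta}-F_j\|_*^2=2\sum_{i,l}\hat\theta_i\hat\theta_l\,\bar\chi_{il}.
\]
We have $|\chi_{il}(x)|\le c\rho(\|\Delta_i\|_x+\|\Delta_l\|_x)\le c\rho^2$. By Bernstein's inequality and the union bound, with probability at least $1-\delta/2$, all pairs $(i,l)$ satisfy
\[
\E\chi_{il}(X)-\tfrac14\big(\|\Delta_i\|_\circ^2+\|\Delta_l\|_\circ^2\big)\le\bar\chi_{il}+c\rho^2\ln(2k^2/\delta)/n' .
\]
We multiply by $\hat\theta_i\hat\theta_l$ and sum. The left-hand side then becomes $\mathcal E(F_{\hat\theta})-\mathcal E(F_j)$.
\end{proof}

\subsection{Main results}
\begin{thm}[Tail bound for arbitrary models]\label{thm:tail}
For every $f_0$, $\rho>0$ and $\delta\in(0,1)$, there is a learning rule such that, for every prior, with probability at least $1-\delta$,
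\[
\MSE(\hat f)\le\tr C_{EE}+\frac{c\rho^2(d+1)\ln(2/\delta)}{n}+2\tau\big(2\rho+\tau+\sqrt{\tr C_{EE}}\big),
\]
where $\tau$ is defined in \eqref{eq:tau}. The rule \eqref{eq:online} with $\ell=n$ satisfies the same bound in expectation, without the factor $\ln(2/\delta)$.
\end{thm}
\begin{proof}
We may assume that $\tau<\infty$. Every admissible estimator $f$ satisfies
\[
\MSE(f)-\tr C_{EE}=\mathcal E(f)+2\langle f-u,\bar x-x\rangle_\circ\le\mathcal E(f)+2\tau\big(2\rho+\tau+\sqrt{\tr C_{EE}}\big).
\]
The inequality holds because $\|f-u\|_\circ\le\|f-\bar x\|_\circ+\|\bar x-x\|_\circ+\|x-u\|_\circ$. It therefore suffices to bound $\mathcal E(\hat f)$. The statement about the expected value follows from Lemma~\ref{lem:base}.

Let $k:=\lceil\log_2(2/\delta)\rceil$. If $n<2k$, we take $\hat f:=f_0$, for which $\mathcal E(\hat f)\le\rho^2$. Otherwise, we run \eqref{eq:online} on $k$ disjoint blocks of $\ell:=\lfloor n/(2k)\rfloor$ samples. By Lemma~\ref{lem:base}, with probability at least $1-(3/8)^k\ge1-\delta/2$, one of the outputs satisfies $\mathcal E(F_j)\le c\rho^2(d+1)k/n$. We condition on the blocks and apply Lemma~\ref{lem:aggregation} to the remaining $n'\ge n/2$ samples. Since $\ln(2k^2/\delta)\le c\ln(2/\delta)$, the claim follows.
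\end{proof}

The next theorem shows that the factor $\ln(1/\delta)$ has to multiply $\kappa$.

\begin{thm}[Lower bound for the tail]\label{thm:lowertail}
Let the noise be Gaussian, let $A$ be injective, and let $N\ge2$, $\varepsilon\le10^{-3}$ and $\delta<1/2$. Then
\[
n_1(\varepsilon,\delta)\ge\frac{(\kappa-1)\ln(1/(2\delta))}{800\,\varepsilon}.
\]
\end{thm}
\begin{proof}
We work in the reduced model and consider a rule that solves Question~\ref{q2} with $n\ge1$ samples. Let $T:=\sum_{j\ge2}\omega_j=(\kappa-1)\omega_1$, and define $p$ by $(1-p)^n=2\delta$. For $v\perp e_1$ and $\Lambda\ge1$, consider the prior
\[
X=\Lambda\gamma e_1+s(\Lambda^2e_1+v).
\]
Here, $\gamma$ is standard normal, and the independent variable $s$ takes the values $0,1,-1$ with probabilities $1-p,p/2,p/2$. The linear estimator $y\mapsto y_1(e_1+\Lambda^{-2}v)$ shows that
\begin{equation}\label{eq:tail1}
\tr C_{EE}\le\omega_1+2\Lambda^{-2}\|v\|_\Omega^2 .
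\end{equation}
For an estimator $f$, let $r_f(v)$ be its mean squared error in the coordinates $2,\dots,N$, conditionally on $s=1$. Given $s$ and $Y$, the first coordinate of $X$ has variance $(1+\Lambda^{-2})^{-1}$. Hence,
\begin{equation}\label{eq:tail2}
\MSE(f)\ge\omega_1(1+\Lambda^{-2})^{-1}+p\,r_f(v)/2 .
\end{equation}

Now fix $f$ and let $v$ be standard Gaussian in $e_1^\perp$. Given $s=1$ and $Y$, the vector $v$ is Gaussian with covariance matrix $I/2$. Jensen's inequality and a Gaussian integral yield
\[
\E\exp\big(-100\,r_f(v)/T\big)\le\prod_{j\ge2}(1+100\,\omega_j/T)^{-1/2}\le1/10 .
\]
By Markov's inequality, $\Prob(r_f(v)\le T/200)\le\exp(1/2)/10<1/6$ and $\Prob(\|v\|_\Omega^2>3T)\le1/3$.

With probability $2\delta$, all samples have $s=0$. Given this event, the distribution of $\hat f$ does not depend on $v$. By Fubini's theorem, there is a vector $v$ with $\|v\|_\Omega^2\le3T$ such that $r_{\hat f}(v)>T/200$ with conditional probability greater than $1/2$, and thus with probability greater than $\delta$. This event meets the event on which \eqref{eq:req} holds. Inserting \eqref{eq:tail1} and \eqref{eq:tail2} into \eqref{eq:req} and letting $\Lambda\to\infty$, we obtain $p(\kappa-1)\le400\varepsilon$.

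Finally, $p\ge\frac12\min\{1,\ln(1/(2\delta))/n\}$. Since $800\varepsilon<1\le\kappa-1$, the minimum is attained by its second entry, and the claim follows.
\end{proof}

\subsection{Consequences of Theorem~\ref{thm:tail}}
If the prior is supported in the ball of radius $\rho$, we can choose $f_0=0$, and then $\tau=0$. A good reference estimator allows for a much smaller radius.

\begin{cor}[Linear reference estimators]\label{cor:linear}
Let the noise be Gaussian, let $f_0$ be linear, and let $\lambda$ be the largest eigenvalue of the covariance matrix of $f_0(Z)$. Suppose that $\E\|f_0(Ax+Z)-x\|^2\le R_0$ for all $x$ in a nonempty set $\mathcal S\subseteq\R^N$, where $R_0>0$. For all $s\ge0$ and $\delta\in(0,1)$, there is a learning rule such that, for every prior supported in $\mathcal S$, with probability at least $1-\delta$,
\[
\MSE(\hat f)\le\tr C_{EE}+\frac{c(R_0+\lambda s)(d+1)\ln(2/\delta)}{n}+cR_0\exp(-s/4).
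\]
There is also a rule that satisfies this bound in expectation, without the factor $\ln(2/\delta)$.
\end{cor}
\begin{proof}
We apply Theorem~\ref{thm:tail} with $\rho:=\sqrt{R_0}+\sqrt{2\lambda s}$. If $\lambda=0$, then $\tau=0$. Otherwise, \ref{f:conc}, applied conditionally on $X$, gives
\[
\tau^2\le\exp(-s)\int_0^\infty2r\exp\big(-r^2/(2\lambda)\big)\,dr=2\lambda\exp(-s).
\]
Since $\lambda\le R_0$ and $\tr C_{EE}\le R_0$, the last term in Theorem~\ref{thm:tail} is at most $cR_0\sqrt{1+s}\exp(-s/2)\le cR_0\exp(-s/4)$.
\end{proof}

\begin{prop}[Answer to Question~\ref{q2}]\label{prop:answer2}
Let the noise be Gaussian, let $A$ be injective, and let $N\ge2$, $\varepsilon\le10^{-3}$ and $\delta\le1/4$. Then
\[
\frac{\kappa\ln(1/\delta)}{c\,\varepsilon}\le n_1(\varepsilon,\delta)\le c\,\Big(\kappa+\frac{\sigma_1^2}{\sigma_N^2}\ln\frac\kappa\varepsilon\Big)\frac{\ln(1/\delta)}{\varepsilon}.
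\]
\end{prop}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lowertail}, since $\kappa\ge2$. For the upper bound, we apply Corollary~\ref{cor:linear} with $\mathcal S=\R^N$ and $f_0=f_{\mathrm{GM}}$, for which $R_0=\kappa\omega_1$ and $\lambda=\omega_N$. The choice $s=4\ln(2c\kappa/\varepsilon)$ makes the last term at most $\varepsilon\omega_1/2$. By \eqref{eq:reduced}, we have $(d+1)\omega_1\le2\max\{\tr C_{EE},\omega_1\}$. Hence, for the stated number of samples, the middle term is at most $(\varepsilon/2)\max\{\tr C_{EE},\omega_1\}$.
\end{proof}

We do not know whether the term containing $\ln(\kappa/\varepsilon)$ can be removed.

\begin{rem}[Ill-posed problems]\label{rem:illposed}
Consider Gaussian noise of level $\sigma$, singular values $\sigma_j=j^{-a}/\sigma$, and the source set $\K$ with $t_j=j^{-b}$, where $a,b>0$. Let $N\ge\sigma^{-2/(2a+2b+1)}$. Then $R(\K)$ has the order $\sigma^{4b/(2a+2b+1)}$, which is attained by the truncated singular value decomposition \cite{cavalier}.

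Fix $1\le k\le n$ and let $\sigma$ be small. Then $\sum_{j\le k}\omega_j=O(\sigma^2)$ is negligible compared with $R(\K)/n$. Estimating the first $k$ coordinates without bias shows that $R(\K_k)\ge R(\K)-\sum_{j\le k}\omega_j$. We now apply Proposition~\ref{prop:source}, and Corollary~\ref{cor:linear} with $s=4\ln(2n)$. They show that the minimax expected excess error over all priors on $\K$ with $d\le k$ is
\[
\frac kn\,\sigma^{4b/(2a+2b+1)},
\]
up to a factor $\ln(2n)$ and constants that depend only on $a$ and $b$. Thus, as in the well-posed case, the cost of not knowing the prior is the fraction $d/n$ of the worst-case error that is attainable without any samples.
\end{rem}

\end{document}
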